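\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}

\title{\bf A short proof of the stability criterion for wave equations
coupled by velocities with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cui and Wang proved that two wave equations with the same speed on a bounded
domain, with Dirichlet conditions and coupled by velocities through a constant
real matrix, are exponentially stable if and only if this matrix has positive
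trace and positive determinant. We derive both implications from one energy
identity. In the stable case it gives an explicit sum of squares whose time
derivative is exactly a negative multiple of the energy. No canonical form,
small parameter, integral inequality or resolvent estimate is needed.
\end{abstract}

\section{Introduction and Main Results}

This note concerns the decay of the energy for two wave equations whose
velocities are coupled by a constant matrix. The matrices that produce
exponential decay are known, and our purpose is to give a simpler proof of
their characterization.

For a single equation
\[
 u_{tt}-\Delta u+a(x)u_t=0
\]
on a bounded domain, with Dirichlet condition and bounded, uniformly positive
damping, the usual elementary proof of exponential decay adds
$\varepsilon\int uu_t\,dx$ to the energy and takes $\varepsilon$ small; see
Chen \cite{Chen} and Haraux and Zuazua \cite{HZ}. Egger, Kurz and L\"oscher
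\cite{EKL} applied this device to a time primitive of the solution in an
abstract setting. Coron \cite{Coron} used the energy of a time primitive to
construct a strict Lyapunov function for a locally damped string.

For systems, Haraux and Jendoubi \cite{HJ} constructed Lyapunov functions when
the coupling is by displacements. Alabau-Boussouira, Wang and Yu \cite{AWY}
showed by multipliers, under geometric conditions, that an antisymmetric
coupling by velocities transfers the damping of one equation to the other.
Klein \cite{Klein} found the best decay rate on compact manifolds for
nonnegative Hermitian damping matrices. In all these problems the natural
energy is nonincreasing. This fails for a general coupling matrix, which is the
case studied by Cui and Wang \cite{CW} and considered here.

Let $\Omega\subset\R^d$ be a nonempty bounded open set, let
$\alpha,\beta,\gamma,\eta\in\R$, and consider
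\begin{equation}\label{wave}
 \begin{cases}
  u_{tt}-\Delta u+\alpha u_t+\beta v_t=0 & \text{in } \Omega\times(0,+\infty),\\
  v_{tt}-\Delta v+\gamma u_t+\eta v_t=0 & \text{in } \Omega\times(0,+\infty),\\
  u=v=0 & \text{on } \partial\Omega\times(0,+\infty),
 \end{cases}
\end{equation}
with initial data $(u,u_t)(0),\,(v,v_t)(0)\in H^1_0(\Omega)\times L^2(\Omega)$.
Put
\[
 w=\begin{pmatrix}u\\ v\end{pmatrix},\qquad
 B=\begin{pmatrix}\alpha&\beta\\ \gamma&\eta\end{pmatrix},\qquad
 \tau=\alpha+\eta,\qquad \delta=\alpha\eta-\beta\gamma .
\]
The system then reads $w_{tt}-\Delta w+Bw_t=0$, and its energy is
\[
 E(t)=\frac12\int_\Omega \big(|w_t|^2+|\nabla w|^2\big)\,dx .
\]

\begin{defn}
We call \eqref{wave} exponentially stable when, for some $M,\omega>0$ that do
not depend on the initial data,
\begin{equation}\label{decay}
 E(t)\le Me^{-\omega t}E(0),\qquad t\ge0 .
\end{equation}
\end{defn}

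We prove the main theorem of \cite{CW} in every space dimension. The $C^2$
regularity of $\partial\Omega$ assumed there will not be needed.

\begin{thm}[{Cui and Wang \cite[Theorem 1.1]{CW}}]\label{main}
The following are equivalent:
\begin{itemize}
\item[(a)] System \eqref{wave} is exponentially stable;
\item[(b)] every eigenvalue of $B$ has positive real part;
\item[(c)] $\alpha+\eta>0$ and $\alpha\eta-\beta\gamma>0$.
\end{itemize}
\end{thm}

Cui and Wang reduce $B$ to two canonical forms and treat each of them by Riesz
bases (for $d=1$), by multipliers, and by resolvent estimates. Their multiplier
proof is the simplest earlier proof that we know. Our proof consists in
differentiating
\begin{equation}\label{F}
 F(t)=\frac12\int_\Omega\big(q(w_t)+q(w_t+Bw)+2q(\nabla w)\big)\,dx ,
\end{equation}
where $q$ is a quadratic form on $\R^2$. Under (c), the choice
$q(\xi)=|\xi|^2+\delta|B^{-1}\xi|^2$ gives
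\[
 F'=-2\tau E,\qquad E\le F\le ME ,
\]
and \eqref{decay} follows. If (b) fails, another choice of $q$ makes $F$
nondecreasing and rules out decay.

\begin{rem}
The constants $M,\omega$ that we obtain are explicit, see \eqref{const}, but we
do not claim that they are optimal. The optimal rate for $d=1$ is the subject
of a separate statement, \cite[Corollary 3.1]{CW}, which we do not revisit.
\end{rem}

Section 2 fixes the notion of solution and the notation. Section 3 contains the
proof of Theorem \ref{main}. In Section 4 we extend it to $N$ equations and to
other boundary conditions, compare it with the earlier proofs, and credit its
ingredients. The Appendix states the textbook generation theorem used to define
the solutions.

\section{Preliminaries}

Since $B$ is real, the real and imaginary parts of a solution are solutions,
and their energies add up. We may therefore work with real functions. We write
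$\|B\|$ for the Euclidean operator norm, and $C_\Omega$ for a constant in the
Poincar\'e inequality
\begin{equation}\label{poincare}
 \int_\Omega f^2\,dx\le C_\Omega\int_\Omega|\nabla f|^2\,dx,
 \qquad f\in V:=H^1_0(\Omega).
\end{equation}
Let $D$ be the space of those $f\in V$ for which $\Delta f\in L^2(\Omega)$ and
\begin{equation}\label{green}
 \int_\Omega \varphi\,\Delta f\,dx=-\int_\Omega\nabla f\cdot\nabla\varphi\,dx
 \qquad\text{for all }\varphi\in V .
\end{equation}
(If $\partial\Omega$ is $C^2$, then $D=H^2\cap H^1_0$, so the setting below is
that of \cite{CW}.) Give $\cH=V^2\times L^2(\Omega)^2$ the Hilbert norm
$\|(f,g)\|^2=\int_\Omega(|\nabla f|^2+|g|^2)\,dx$. In terms of $U=(w,w_t)$,
System \eqref{wave} is $U'=(\cA_0+\cA_1)U$, where
\[
 \cA_0(f,g)=(g,\Delta f),\quad \cD(\cA_0)=D^2\times V^2,\qquad
 \cA_1(f,g)=(0,-Bg).
\]

Well-posedness is standard. The operator $\cA_1$ is bounded, and
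$\langle\cA_0U,U\rangle=0$ by \eqref{green}. Given $(h,k)\in\cH$, the Riesz
representation theorem provides $f\in D^2$ with $f-\Delta f=h+k$, and then
$(I-\cA_0)(f,f-h)=(h,k)$. Lemma \ref{gen} thus gives the following.

\begin{prop}\label{wp}
$\cA_0+\cA_1$ generates a $C_0$-semigroup on $\cH$, whose orbits are by
definition the solutions of \eqref{wave}. For data in the dense subspace
$D^2\times V^2$, the pair $(w,w_t)$ stays in this subspace and belongs to
$C^1([0,+\infty);\cH)$.
\end{prop}

Let $q(\cdot,\cdot)$ be a symmetric bilinear form on $\R^2$, and write
$q(\xi)=q(\xi,\xi)$. When the arguments are gradients, we sum over the partial
derivatives; for example,
$q(B\nabla w,\nabla w)=\sum_{j=1}^d q(B\partial_jw,\partial_jw)$. Define $F$ by
\eqref{F}, and let $K=3+2C_\Omega\|B\|^2$. If
$0\le m_0|\xi|^2\le q(\xi)\le m_1|\xi|^2$ for all $\xi$, then
\begin{equation}\label{compare}
 m_0E\le F\le m_1KE .
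\end{equation}
For the first inequality, drop the middle term of \eqref{F}. For the second,
use $|w_t+Bw|^2\le2|w_t|^2+2\|B\|^2|w|^2$ and \eqref{poincare}.

\section{Proof of Theorem \ref{main}}

\subsection{The energy identity}

\begin{prop}\label{key}
For every $B$, every symmetric bilinear form $q$ and every solution of
\eqref{wave}, the function $F$ is of class $C^1$ and
\begin{equation}\label{id}
 F'=-\int_\Omega\big(q(Bw_t,w_t)+q(B\nabla w,\nabla w)\big)\,dx .
\end{equation}
\end{prop}

\begin{proof}
Suppose first that the data lie in $D^2\times V^2$. The equation can be written
both as $w_{tt}=\Delta w-Bw_t$ and as $(w_t+Bw)_t=\Delta w$. Hence
\[
 F'=\int_\Omega\big(q(\Delta w-Bw_t,\,w_t)+q(\Delta w,\,w_t+Bw)
      +2q(\nabla w,\nabla w_t)\big)\,dx .
\]
By \eqref{green}, applied to each pair of components, the terms containing
$\Delta w$ add up to
\[
 \int_\Omega q(\Delta w,\,2w_t+Bw)\,dx
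 =-\int_\Omega\big(2q(\nabla w,\nabla w_t)+q(\nabla w,B\nabla w)\big)\,dx ,
\]
and \eqref{id} follows. Any other solution is a limit of such solutions in
$\cH$, locally uniformly in $t$. Both $F$ and the right side of \eqref{id} are
continuous quadratic forms of $(w,w_t)\in\cH$, so they converge locally
uniformly too, and the assertion passes to the limit.
\end{proof}

\subsection{Sufficiency}

Assume (b). The eigenvalues of $B$ are two positive numbers or a conjugate pair
with positive real part. Their sum $\tau$ and their product $\delta$ are
therefore positive, which is (c).

Assume (c), and take
\begin{equation}\label{q}
 q(\xi,\zeta)=\xi\cdot\zeta+\delta\,(B^{-1}\xi)\cdot(B^{-1}\zeta).
\end{equation}
Since
$\delta B^{-1}=\left(\begin{smallmatrix}\eta&-\beta\\ -\gamma&\alpha
\end{smallmatrix}\right)=\tau I-B$, we have
\[
 q(B\xi,\xi)=\xi\cdot(B+\delta B^{-1})\xi=\tau|\xi|^2 ,
\]
so \eqref{id} reads $F'=-2\tau E$. Put
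\begin{equation}\label{const}
 M=\big(1+\delta\|B^{-1}\|^2\big)K,\qquad \omega=\frac{2\tau}{M}.
\end{equation}
As $\delta>0$, \eqref{compare} gives $E\le F\le ME$. As $\tau>0$, it follows
that $F'\le-\omega F$ with $\omega>0$. Thus
\[
 E(t)\le F(t)\le e^{-\omega t}F(0)\le Me^{-\omega t}E(0),
\]
which is (a).

\subsection{Necessity}\label{nec}

Suppose that (b) fails. Then $\ell B=\mu\ell$ for some complex row vector
$\ell$ of length one and some $\mu$ with $\operatorname{Re}\mu\le0$. For real
vectors $\xi,\zeta$ take
\[
 q(\xi,\zeta)=\operatorname{Re}\big(\ell\xi\;\overline{\ell\zeta}\,\big).
\]
Then $0\le q(\xi)\le|\xi|^2$ and
$q(B\xi,\xi)=(\operatorname{Re}\mu)\,|\ell\xi|^2\le0$. By \eqref{compare} and
\eqref{id},
\[
 KE(t)\ge F(t)\ge F(0),\qquad t\ge0 .
\]
Choose a coordinate vector $\xi$ with $\ell\xi\ne0$, a nonzero
$\varphi\in C_c^\infty(\Omega)$, and the data $w(0)=0$, $w_t(0)=\varphi\,\xi$.
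Then $F(0)=|\ell\xi|^2\int_\Omega\varphi^2\,dx>0$. The energy of this solution
stays away from zero, so (a) fails. Theorem \ref{main} is proved. \qed

\section{Extension and Remarks}

The argument depends very little on the number of equations or on the boundary
condition.

\begin{thm}\label{ext}
Let $\Omega\subset\R^d$ be a nonempty open set. Let $V$ be a closed subspace of
$H^1(\Omega)$ that contains $H^1_0(\Omega)$ and on which the inequality
\eqref{poincare} holds. Let $B\in\R^{N\times N}$ be constant, and consider
\[
 w_{tt}-\Delta w+Bw_t=0
\]
in $V^N\times L^2(\Omega)^N$, with the domain $D$ of $\Delta$ defined from $V$
by \eqref{green}. This system is exponentially stable if and only if every
eigenvalue of $B$ has positive real part. In that case
$\int_0^{\infty}E(t)\,dt=F(0)$, where $F$ is given by \eqref{F} with
\begin{equation}\label{qN}
 q(\xi,\zeta)=\int_0^\infty (e^{-sB}\xi)\cdot(e^{-sB}\zeta)\,ds .
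\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{wp}, the bounds \eqref{compare}, Proposition \ref{key} and
Section \ref{nec} hold with the same proofs for this $V$ and for $N$
components. This gives the necessity. If all eigenvalues have positive real
part, then $e^{-sB}$ decays exponentially, so \eqref{qN} is a well-defined
positive definite form, and
\[
 q(B\xi,\xi)=-\frac12\int_0^\infty\frac{d}{ds}|e^{-sB}\xi|^2\,ds
 =\frac12|\xi|^2 .
\]
Hence $F'=-E$, and \eqref{compare} holds with some $m_1\ge m_0>0$. As before,
\eqref{decay} follows, with $M=m_1K/m_0$ and $\omega=1/(m_1K)$. Finally
$F(t)\to0$, and we integrate $F'=-E$ over $(0,\infty)$.
\end{proof}

For example, let $\Omega$ be a bounded connected Lipschitz domain, and let $V$
consist of the functions that vanish on a given part of $\partial\Omega$ of
positive measure. Theorem \ref{ext} then gives the criterion for mixed
Dirichlet--Neumann conditions; compare \cite[Theorem 4.1]{CW} for $N=2$.

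\begin{rem}[Comparison with earlier proofs]
The multiplier proof in \cite[Sections 2 and 3.2]{CW} starts with a reduction
to two canonical forms, which are handled separately. One of them requires a
weighted energy with a large weight. In both, the multiplier $w$ produces cross
terms that are absorbed by means of a small parameter, and the decay is then
deduced from an integral inequality \cite[Theorem 8.1]{Komornik}. The other two
proofs in \cite{CW} use the same reduction, and then Bari's theorem or the
resolvent criterion of Huang and Pr\"uss.

One could avoid the canonical forms by running the method of \cite{Chen,HZ} in
an inner product $q$ adapted to $B$. The term $\varepsilon q(Bw_t,w)$ would
still have to be absorbed, since it has no sign and in general is not a time
derivative. One would also have to take $\varepsilon$ small enough to keep the
functional positive. Identity \eqref{id} corresponds instead to the multiplier
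$2w_t+Bw$. With $Bw$ in place of $\varepsilon w$, the cross term is the exact
derivative $q(Bw_t,Bw)=\frac12\partial_t\,q(Bw)$, and it completes the square
in \eqref{F}. No error term remains. Because \eqref{id} is an equality valid
for every $q$, it also yields the necessity, without any eigenfunction of the
Laplacian. On the other hand, the computation uses that $B$ is constant and
that the speeds are equal. It does not replace the multiplier or resolvent
methods for localized damping.
\end{rem}

\begin{rem}[Origin of the ingredients]
The form \eqref{qN} is the classical solution of Lyapunov's matrix equation
$PB+B^TP=I$, see \cite[Section 2.2]{HornJohnson}. Up to the factor $2\tau$,
\eqref{q} is its known closed form for $N=2$. For scalar damping, functionals
like \eqref{F} are also known. The same pair of squares occurs in Lyapunov
functions for Langevin dynamics, see for instance \cite{EGZ}, and Mehrmann and
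Reis \cite[Section 6.5]{MR} solve the Lyapunov equation explicitly for a single
structurally damped wave equation. The part
$\frac12\int_\Omega(q(w_t+Bw)+q(\nabla w))\,dx$ of $F$ is the analogue, one
space derivative higher, of the energy of the time primitive in
\cite[Section 3.2]{Coron}. What this note adds is the observation that
\eqref{id} holds with no symmetry or sign condition on $B$, and that both
directions of Theorem \ref{main} can be read off from it.
\end{rem}

\appendix
\section{Appendix}

The following lemma combines the Lumer--Phillips theorem with the bounded
perturbation theorem. It is used only for Proposition \ref{wp}.

\begin{lem}[{\cite[Chapter 1, Theorems 2.4, 4.3, 4.6; Chapter 3, Theorem
1.1]{Pazy}}]\label{gen}
Let $\cA_0$ be a linear operator in a Hilbert space $\cH$ such that
$\operatorname{Re}\langle\cA_0U,U\rangle\le0$ on $\cD(\cA_0)$ and $I-\cA_0$ is
onto. Let $\cA_1$ be a bounded linear operator on $\cH$. Then $\cD(\cA_0)$ is
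dense, and $\cA_0+\cA_1$ with this domain generates a $C_0$-semigroup $S(t)$.
For $U_0\in\cD(\cA_0)$, the orbit $U(t)=S(t)U_0$ stays in $\cD(\cA_0)$, belongs
to $C^1([0,+\infty);\cH)$, and satisfies $U'=(\cA_0+\cA_1)U$.
\end{lem}

\end{document}
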